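\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BF}{\mathrm{BF}}

\title[Nested intervals and marginal likelihood]{Nested Intervals and the Marginal Likelihood of a Hidden Binary Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bayesian model selection is sensitive to hidden variables, even those that leave the sampling model unchanged. Zwiernik and Smith used singular learning theory to quantify this: placing $k$ hidden binary variables between two independent observed ones shifts the expected log marginal likelihood by $k\log\log n+O(1)$. We give a short proof of their full asymptotic formula using only calculus. The hidden variables generate nested random intervals, and sorting the endpoints shows that the induced prior density is within a constant factor of the $k$th power of an explicit logarithm. The formula then follows from a three-dimensional Gaussian integral. We also show that two finite sample limits, stated in the same paper to be zero, are equal to one.
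\end{abstract}

\maketitle

\section{Introduction}

Bayes Factors, and their approximation by the BIC of \citet{schwarz}, are standard tools for choosing between graphical models. When a graph has hidden vertices, one family of sampling distributions can be parametrised in many ways, and routine priors then give it many different scores. \citet{zs} studied this for two observed binary variables $X$ and $Z$ joined through $k$ hidden ones, as happens when unobserved ancestors are placed along an edge of a phylogenetic tree. Their main asymptotic result is that the BIC penalty $\frac32\log n$ is correct if $X$ and $Z$ are dependent, and must be replaced by
\[
\tfrac32\log n-k\log\log n
\]
if they are independent. The purpose of this paper is to prove this result, Theorem~\ref{th:main} below, from first principles.

The original argument rests on the expansion of \citet{watanabe}, and hence on resolution of singularities, the continuation of a zeta function and empirical process theory. The relevant pole is found with the help of a theorem of \citet{lin}. This is done at interior points of the parameter space, with the boundary analysis omitted, and the dependent case is stated without proof. The boundary is not a formality in such problems. For the graph $X\leftarrow Y\rightarrow Z$ the covariance has the extra factor $\mathrm{Var}(Y)$, which vanishes only on the boundary, and \citet{rg} obtain the term $2\log\log n$ from a single hidden vertex. The treatments of binary trees by \citet{z} and of Gaussian trees by \citet{dlwz} also go through Watanabe's theory.

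The closest earlier simplification we know is that of \citet{bpp}. They avoid the zeta function by computing the prior law of the Kullback--Leibler divergence. Their starting point is a divergence that is already a monomial on a cube, so the reduction to that form is still needed, and their random remainder is controlled in probability, whereas the result above concerns an expectation. Passing to the prior induced on an identifiable parameter is also a familiar device. For instance, \citet{marchand} uses the logarithmic density of a product of two uniform variables in a binomial model.

We apply this device to the whole distribution of $(X,Z)$. It is known that products of random $2\times2$ stochastic matrices generate nested intervals; see \citet{mckinlay}, and \citet{kennedy} for a family of schemes that includes ours. Our contribution is the observation that sorting the endpoints of these intervals determines the induced density up to a constant factor, everywhere at once. After this the hidden parameters play no further role, so there are no singular points or boundary cases to examine. Two standard estimates, both proved below, finish the argument: Jensen's inequality on a small ball, as in \citet{barron}, and a bound through the Hellinger distance, in the spirit of \citet{ho}.

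Section~\ref{sec:example} sets up the example. Section~\ref{sec:finite} corrects the two finite sample limits of \citet{zs}, and is not needed for the main result. Section~\ref{sec:asym} contains the asymptotic formula and the density bound behind it. We close with a short discussion. The whole proof of the formula is in Sections~\ref{app:density} and~\ref{app:main}.

\section{The hidden chain example}\label{sec:example}

Let $M_1^{(k)}$ be the parametric model for $(X,Z)$ given by the binary Markov chain
\[
X=Y_0\longrightarrow Y_1\longrightarrow\cdots\longrightarrow Y_k\longrightarrow Y_{k+1}=Z,
\]
in which $Y_1,\ldots,Y_k$ are hidden. Its parameters are $x=\PP(X=1)$ and
\[
\sigma_j=\PP(Y_{j+1}=1\mid Y_j=0),\qquad \tau_j=\PP(Y_{j+1}=1\mid Y_j=1),\qquad j=0,\ldots,k,
\]
so the parameter space is $[0,1]^{2k+3}$. Write $a_j=\PP(Z=1\mid Y_j=0)$ and $b_j=\PP(Z=1\mid Y_j=1)$. Then $(a_k,b_k)=(\sigma_k,\tau_k)$, and for $j<k$
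\begin{equation}\label{eq:rec}
a_j=a_{j+1}+\sigma_j(b_{j+1}-a_{j+1}),\qquad b_j=a_{j+1}+\tau_j(b_{j+1}-a_{j+1}).
\end{equation}
Put $(a,b)=(a_0,b_0)$. The distribution of $(X,Z)$ depends on the parameters only through $w=(x,a,b)\in[0,1]^3$:
\[
p_{00}=(1-x)(1-a),\qquad p_{01}=(1-x)a,\qquad p_{10}=x(1-b),\qquad p_{11}=xb.
\]
The independence model $M_0$ is given by $a=b$.

For a sample of size $n$ with table of counts $\mathbf u=[u_{ij}]$, the likelihood is $f(w)=\prod_{i,j}p_{ij}(w)^{u_{ij}}$. The \emph{marginal likelihood} of a model is the prior mean of $f$.

\section{Finite sample Bayes Factors}\label{sec:finite}

Fix an effective sample size $\beta>0$ and a strictly positive distribution $\pi$ of $(Y_0,\ldots,Y_{k+1})$. Under the hyper-Dirichlet prior of \citet{dl}, the parameters of $M_1^{(k)}$ are independent Beta variables. The hyperparameters of $x$ are $\beta$ times the $X$ margin of $\pi$. Those of $\sigma_j$ and $\tau_j$ are $\beta$ times the two rows of the $(Y_j,Y_{j+1})$ margin. Under $M_0$, the probabilities $\PP(X=1)$ and $\PP(Z=1)$ are independent Beta variables, obtained in the same way from the $X$ and $Z$ margins. Denote the two marginal likelihoods by $L_1^{(k)}$ and $L_0$, and let $\BF_k=L_1^{(k)}/L_0$.

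\citet{zs} take $\beta=4$ and consider two settings:
\begin{itemize}
\item[(i)] $k=1$, $\pi(i,0,j)=t/4$ and $\pi(i,1,j)=(1-t)/4$, with $t\to0$;
\item[(ii)] $\pi$ uniform, with $k\to\infty$.
\end{itemize}
In both, $L_0$ depends only on $\mathbf u$. Their Propositions 3.1 and 3.2 assert that the Bayes Factor tends to zero for every table. No choice of proper priors on $M_1^{(k)}$ can achieve this, since the values of $L_1^{(k)}$ over the $4^n$ possible samples sum to one. (In their inequality (8), a product of sums is replaced by a sum of products.) The correct statement is as follows.

\begin{proposition}\label{prop:finite}
For every hyper-Dirichlet prior and every table $\mathbf u$,
\[
|\BF_k-1|\le \frac{n}{L_0}\prod_{j=0}^k\E|\tau_j-\sigma_j|.
\]
The right-hand side is at most $2nt/L_0$ in setting {\rm(i)} and equals $3^{-(k+1)}n/L_0$ in setting {\rm(ii)}. In both settings the Bayes Factor therefore tends to $1$.
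\end{proposition}

See Section~\ref{app:finite} for the proof.

The qualitative conclusion of \citet{zs}, that a hidden vertex can reverse a preference, remains true. Take $\beta=4$, $\pi$ uniform and
\[
\mathbf u=\begin{bmatrix}1&1\\0&2\end{bmatrix}.
\]
The factor involving $x$ cancels from the Bayes Factor. What remains is $\E[a(1-a)b^2]$ divided by $\E[z^3(1-z)]=2/35$, where $z\sim\mathrm{Beta}(2,2)$. For $k=0$ the numerator is $1/18$. For $k=1$, given $\sigma_1$ and $\tau_1$, the variables $a$ and $b$ are independent with mean $m_1=(\sigma_1+\tau_1)/2$ and second moment $m_2=(\sigma_1^2+\sigma_1\tau_1+\tau_1^2)/3$. The numerator is then $\E[m_1m_2]-\E[m_2^2]=7/36-37/270=31/540$. Hence
\[
\BF_0=\frac{35}{36}<1<\frac{217}{216}=\BF_1.
\]

\section{Large sample analysis}\label{sec:asym}

Now let the data be a random sample from a strictly positive distribution $q=[q_{ij}]$, with entropy $S_q=-\sum q_{ij}\log q_{ij}$. Write $\mathcal Z_n$ for the marginal likelihood of $M_1^{(k)}$, and $F_n=-\log\mathcal Z_n$.

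\begin{theorem}[Zwiernik and Smith]\label{th:main}
Fix $k\ge1$ and a prior density on $[0,1]^{2k+3}$ that lies between two positive constants. As $n\to\infty$,
\begin{equation}\label{eq:main}
\E F_n=\begin{cases}
nS_q+\frac32\log n+O(1)&\text{if }q\notin M_0,\\[2pt]
nS_q+\frac32\log n-k\log\log n+O(1)&\text{if }q\in M_0.
\end{cases}
\end{equation}
\end{theorem}

This is Equation (6) of \citet{zs}, with a sign slip corrected. The logarithmic terms are printed there with the signs that belong to $\E\log\mathcal Z_n$. They must be reversed for $F_n$, because $\E F_n-nS_q$ is a Kullback--Leibler divergence and so is nonnegative.

The whole effect of the hidden variables is captured by one function. For $0<a<b<1$ let
\begin{equation}\label{eq:Lambda}
\Lambda(a,b)=\Lambda(b,a)=\int_0^a\!\!\int_b^1\frac{2\dd t\dd s}{(t-s)^2}=2\log\frac{b(1-a)}{b-a}.
\end{equation}
Note that $\Lambda$ is positive and continuous off the diagonal, and that $\Lambda(a,b)\le-2\log|b-a|$.

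\begin{proposition}\label{prop:density}
Under the uniform prior on $[0,1]^{2k+3}$, the pair $(a,b)$ has a density $g_k$ satisfying
\[
\frac{\Lambda^k}{(k!)^2}\le g_k\le\Lambda^k.
\]
\end{proposition}

The proof is in Section~\ref{app:density}. This proposition explains each term of (\ref{eq:main}). The likelihood concentrates on a ball of radius about $n^{-1/2}$ in the cube $[0,1]^3$, which has volume of order $n^{-3/2}$. If $q\notin M_0$, the induced density on this ball is of order one. If $q\in M_0$, then $|b-a|$ is of order $n^{-1/2}$, so the density is of order $(\log n)^k$. Section~\ref{app:main} turns this into a proof.

The same two estimates apply to $M_0$, with a prior density between two positive constants on the square $\{a=b\}$. The ball is then a disc of area of order $n^{-1}$, and the expected negative log marginal likelihood is $nS_q+\log n+O(1)$. So if $q\in M_0$, the expected log Bayes Factor in favour of independence is $\frac12\log n-k\log\log n+O(1)$, which is the score difference found by \citet{zs}.

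\section{Discussion}

In this example the effect of hidden vertices can be described without reference to singularities. Let $\rho<1$ be the odds ratio of $(X,Z)$ or its reciprocal. Then (\ref{eq:Lambda}) reads $\Lambda=-2\log(1-\rho)$. Up to a bounded factor, each hidden vertex multiplies the prior density of the observed distribution by this function, and so moves prior mass towards independence. This description holds for every sample size and requires no smoothness of the prior.

The method relies on the chain structure, and does not replace the general theory for arbitrary trees. Also, the $O(1)$ terms in (\ref{eq:main}) depend on $k$, on $q$ and on the prior. The formula should therefore not be used with $n$ fixed and $k$ growing. In that regime, with the conjugate priors of setting (ii), Proposition~\ref{prop:finite} shows that the data cease to distinguish the two models.

\appendix
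\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

A $2\times2$ table is Dirichlet exactly when its row margin and its two conditional distributions are independent Beta variables with the matching hyperparameters. Its column margin is then Beta as well. Applying this along the chain shows that $\PP(Z=1)=(1-x)a+xb$ has the same Beta law under $M_1^{(k)}$ as under $M_0$. This is the consistency property of \citet{dl}; in setting (ii) the law is $\mathrm{Beta}(2,2)$, which is also the limit law in \citet{va}.

Let $x'$ be a copy of $x$, independent of all the parameters, and put $z=(1-x')a+x'b$. Then $z$ has this Beta law and is independent of $x$, so
\[
L_0=\E f(x,z,z),\qquad L_1^{(k)}=\E f(x,a,b).
\]
The function $f$ is a product of $n$ factors in $[0,1]$. Since $z$ lies between $a$ and $b$, replacing $(a,b)$ by $(z,z)$ changes each factor by at most $|b-a|$. By (\ref{eq:rec}) we have $b-a=\prod_{j}(\tau_j-\sigma_j)$, and hence
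\[
|L_1^{(k)}-L_0|\le n\,\E|b-a|=n\prod_{j=0}^k\E|\tau_j-\sigma_j|.
\]
In setting (i), $\E|\tau_0-\sigma_0|\le\E(1-\sigma_0)+\E(1-\tau_0)=2t$ and $|\tau_1-\sigma_1|\le1$. In setting (ii), all the $\sigma_j$ and $\tau_j$ are uniform, so each factor equals $1/3$. \qed

\subsection{Proof of Proposition~\ref{prop:density}}\label{app:density}

Let $[s_j,t_j]$ be the interval with endpoints $a_j$ and $b_j$. The pair $(a_k,b_k)$ is uniform on the unit square. By (\ref{eq:rec}), given all the pairs with larger index, $a_j$ and $b_j$ are independent uniform points of $[s_{j+1},t_{j+1}]$. So the $k+1$ pairs have joint density $\prod_{j=1}^k(t_j-s_j)^{-2}$ on the set where the intervals are nested. Each interval arises from two ordered pairs. Thus $g_k$ is symmetric, and for $a<b$
\begin{equation}\label{eq:g}
g_k(a,b)=\int_N\prod_{j=1}^k\frac{2\dd s_j\dd t_j}{(t_j-s_j)^2},
\end{equation}
where
\[
N=\{0\le s_k\le\cdots\le s_1\le a,\quad b\le t_1\le\cdots\le t_k\le1\}.
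\]
By (\ref{eq:Lambda}), the same integral over the whole box $[0,a]^k\times[b,1]^k$ equals $\Lambda^k$. This gives the upper bound.

Up to a null set, the box splits into $(k!)^2$ cells according to the order of the $s_j$ and the order of the $t_j$. Sorting maps each cell onto $N$ and preserves volume. So for the lower bound it suffices to show that sorting does not increase $\prod_j(t_j-s_j)$. First permute the pairs $(s_j,t_j)$ so that the $s_j$ decrease, which leaves the product unchanged. If now $i<j$ and $t_i>t_j$, then
\[
(t_i-s_i)(t_j-s_j)-(t_j-s_i)(t_i-s_j)=(t_i-t_j)(s_i-s_j)\ge0,
\]
so exchanging $t_i$ and $t_j$ does not increase the product. Finitely many such exchanges sort the $t_j$. Hence $\Lambda^k\le(k!)^2g_k$. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Throughout, $n$ is large, $\|\cdot\|$ is the Euclidean norm, and $c$, $C$ are positive constants that do not depend on $n$ or on the data. Replacing the prior by the uniform one changes $F_n$ by at most a constant, so we assume it is uniform. Let $w^*=(x^*,a^*,b^*)\in(0,1)^3$ be the point with $p(w^*)=q$, and put
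\[
\ell(w)=\sum_{i,j}u_{ij}\log\frac{p_{ij}(w)}{q_{ij}},\qquad R_n=\int_{(0,1)^3}e^{\ell(w)}g_k(a,b)\dd w.
\]
Then $\mathcal Z_n=f(w^*)R_n$, so $\E F_n=nS_q-\E\log R_n$. Set $\gamma_n=(\log n)^k$ if $a^*=b^*$, and $\gamma_n=1$ otherwise. We must show that
\[
\E\log R_n=\log(n^{-3/2}\gamma_n)+O(1).
\]

\emph{Lower bound.} Let $B$ be the ball of radius $n^{-1/2}$ about $w^*$, and $|B|$ its volume. If $a^*\ne b^*$, then $\Lambda\ge c$ on $B$. If $a^*=b^*$, then $|b-a|\le2n^{-1/2}$ on $B$, so $\Lambda\ge\log n-C$ there. In either case $g_k\ge c\gamma_n$ on $B$ by Proposition~\ref{prop:density}.

The function $K(w)=\sum q_{ij}\log(q_{ij}/p_{ij}(w))$ is smooth on $(0,1)^3$ and takes its minimum $0$ at $w^*$. Hence $\E\ell(w)=-nK(w)\ge-C$ on $B$. Restricting the integral to $B$ and using Jensen's inequality gives
\[
\E\log R_n\ge\log(c\gamma_n|B|)+\frac1{|B|}\int_B\E\ell(w)\dd w\ge\log(n^{-3/2}\gamma_n)-C.
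\]

\emph{Upper bound.} Put
\[
h_{ij}=\sqrt{p_{ij}}-\sqrt{q_{ij}},\qquad \xi_{ij}=\frac{u_{ij}-nq_{ij}}{\sqrt{nq_{ij}}}.
\]
Then $\E\|\xi\|^2=\sum(1-q_{ij})=3$. Also $2\sum\sqrt{q_{ij}}\,h_{ij}=-\|h\|^2$, because $p$ and $q$ both sum to one. Since $\log(1+y)\le y$,
\begin{equation}\label{eq:hell}
\ell(w)\le2\sum_{i,j}\frac{u_{ij}h_{ij}}{\sqrt{q_{ij}}}=-n\|h\|^2+2\sqrt n\,\langle\xi,h\rangle\le2\|\xi\|^2-\frac n2\|h\|^2.
\end{equation}
From $x=p_{10}+p_{11}$ and the identities
\[
(1-x^*)(a-a^*)=p_{01}-q_{01}+a(x-x^*),\qquad x^*(b-b^*)=p_{11}-q_{11}-b(x-x^*)
\]
we get $\|w-w^*\|\le C\|p-q\|\le2C\|h\|$ on the whole cube. Therefore (\ref{eq:hell}) gives
\[
\E\log R_n\le6+\log J_n,\qquad J_n=\int_{(0,1)^3}e^{-cn\|w-w^*\|^2}g_k(a,b)\dd w,
\]
and it remains to check that $J_n\le Cn^{-3/2}\gamma_n$.

If $a^*\ne b^*$, then $g_k\le\Lambda^k$ is bounded on a fixed neighbourhood of $w^*$, which contributes at most $Cn^{-3/2}$. The rest of the cube contributes an exponentially small amount, because $g_k$ integrates to one.

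If $a^*=b^*$, substitute $w=w^*+v/\sqrt n$. Then $\Lambda\le-2\log|b-a|=\log n-2\log|v_3-v_2|$, and so
\[
J_n\le n^{-3/2}(\log n)^k\int_{\mathbb R^3}e^{-c\|v\|^2}\Bigl(1+2\bigl|\log|v_3-v_2|\bigr|\Bigr)^k\dd v.
\]
The last integral is finite and does not depend on $n$. \qed

\end{document}
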